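\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bs{\boldsymbol}

\title{\bf A Midpoint Proof of Fisher Consistency for Angle-Based Cost-Sensitive Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When classification errors carry unequal costs, a surrogate loss should lead to the class of least expected cost. Yang, Guo and Chang proved that their angle-based multicategory loss does so whenever the underlying margin loss is convex and has a negative derivative. This paper gives a direct proof in a few lines. Two scores are centered at their midpoint and the risk is differentiated once, at the point where they tie. There the derivative factors, and its sign decides the order of the scores. No perturbation estimate, multiplier or comparison of derivatives is needed. One further identity shows that the convexity assumption can be dropped.
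\end{abstract}

\section{Introduction}\label{sec:intro}

Classifiers are usually trained on a surrogate loss, since the misclassification cost itself is hard to minimize. A basic requirement on the surrogate is Fisher consistency: its population minimizer should reproduce the Bayes rule \citep{Lin2004,Bartlett2006}. For multicategory problems with unequal costs, \citet{Yang2020} combined a cost-weighted loss of the type introduced by \citet{Lee2004} with the angle-based coding of \citet{ZhangLiu2014}. (See \citealp{Mroueh2012}, for earlier work on simplex coding.) Their main result, Theorem~1 of that paper, is that this loss is Fisher consistent for every convex margin loss with an everywhere negative derivative.

Existing arguments for results of this kind are of three types. The first assumes that two scores of a minimizer are wrongly ordered, perturbs them, and expands the risk to reach a contradiction. \citet{Yang2020} proceed in this way, with the help of a lemma of \citet{ZhangLiu2014}. The second writes down the first-order conditions at a minimizer and recovers the order of the scores from the order of the derivatives \citep{Zhang2004,Zou2008}. The third aims at quantitative risk bounds, which it obtains by modifying two scores and reducing to a problem of binary type \citep{Pires2013,Pires2016,Awasthi2022}. In particular, \citet{Pires2013} already treat cost-sensitive losses of this form, as well as simplex coding.

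The first two types must compare the derivatives of the margin loss at two unknown points, and the third carries the extra work of a quantitative bound. We avoid both by differentiating at the point where the two scores tie, rather than at the minimizer. The two derivatives are then the same number and can be factored out. The ingredients are not new. The test by a single derivative is the binary argument of \citet{Bartlett2006}, whose cost-sensitive form is given by \citet{Scott2012}. The direction that moves only two scores is that of \citet{ZhangLiu2014}, and averaging two scores is a device from the work on calibration functions \citep{Pires2013,Pires2016}. Our contribution is to observe that, after centering, the binary argument is the whole proof. No result of these papers is assumed below.

Section~\ref{sec:review} fixes the notation. Section~\ref{sec:main} states and proves the theorem, and compares the proof with the earlier ones. Section~\ref{sec:ext} contains two extensions, on which the main proof does not depend, and Section~\ref{sec:conc} concludes.

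\section{Review of Expected Costs and Angle-Based Loss}\label{sec:review}

We first recall the target of cost-sensitive classification, and then the surrogate to be studied.

\subsection{Cost-Sensitive Classification}

Let $(\bs X,Y)$ be a random pair with $Y\in\{1,\dots,K\}$ and $K\ge2$. Predicting class $t$ for an instance of class $i$ costs $C_{i,t}\ge0$. Throughout, a point $\bs x$ is fixed and $P_i=P(Y=i\mid\bs X=\bs x)$. The expected cost of predicting $t$ is
\[
r_t=\sum_{i=1}^K C_{i,t}P_i\ \ge 0 .
\]
A class that minimizes $r_t$ is called a \emph{Bayes class}.

\subsection{Angle-Based Cost-Sensitive Loss}

The classes are coded by the vertices $\bs w_1,\dots,\bs w_K\in\mathbb R^{K-1}$ of a regular simplex, so that
\begin{equation}\label{eq:gram}
\langle\bs w_t,\bs w_t\rangle=1,\qquad
\langle\bs w_i,\bs w_t\rangle=-\frac1{K-1}\quad(i\ne t).
\end{equation}
The usual coordinates are recalled in the Appendix. A vector $\bs f\in\mathbb R^{K-1}$ gives class $t$ the \emph{score} $\langle\bs f,\bs w_t\rangle$ and predicts a class of largest score. For a margin loss $\ell:\mathbb R\to\mathbb R$, the loss of \citet{Yang2020} is
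\begin{equation}\label{eq:loss}
\ell_c(\bs f,y)=\sum_{t=1}^K C_{y,t}\,\ell(-\langle\bs f,\bs w_t\rangle).
\end{equation}
Its conditional risk at $\bs x$ is therefore
\[
R(\bs f)=\mathbb E[\ell_c(\bs f,Y)\mid\bs X=\bs x]
=\sum_{t=1}^K r_t\,\ell(-\langle\bs f,\bs w_t\rangle).
\]

\section{Fisher Consistency by Midpoint Centering}\label{sec:main}

This section defines the property in question and then proves it.

\subsection{Definition of Fisher Consistency}

\begin{definition}\label{def:fc}
The loss $\ell_c$ is Fisher consistent if, for every $\bs x$ and every minimizer $\bs f^*$ of $R$, each class that maximizes $\langle\bs f^*,\bs w_t\rangle$ is a Bayes class.
\end{definition}

When the Bayes class is unique, this says that the class of largest score is unique and equal to it. That is Definition~1 of \citet{Yang2020}, as it is spelled out at the start of their proof. Definition~\ref{def:fc} also covers tied Bayes classes. In that case neither uniqueness nor equality of the two sets of classes can be required: if $\ell(z)=-z$ and all $r_t$ are equal, then every $\bs f$ is a minimizer. As in \citet{Yang2020}, the statement concerns whatever minimizers exist. Existence is discussed in Section~\ref{sec:exist}.

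\subsection{The Theorem and Its Proof}

\begin{theorem}[\citealp{Yang2020}]\label{th:main}
Let $\ell$ be convex and differentiable, with $\ell'(z)<0$ for all $z$. Then every minimizer $\bs f^*$ of $R$ satisfies
\begin{equation}\label{eq:order}
r_k<r_j\quad\Longrightarrow\quad
\langle\bs f^*,\bs w_k\rangle>\langle\bs f^*,\bs w_j\rangle .
\end{equation}
Hence only a Bayes class can have the largest score, and the loss \eqref{eq:loss} is Fisher consistent.
\end{theorem}

\begin{proof}
Write the scores of $k$ and $j$ at $\bs f^*$ as $m+s^*$ and $m-s^*$. By \eqref{eq:gram}, moving $\bs f^*$ along $\bs w_k-\bs w_j$ changes these two scores at opposite nonzero rates and fixes all the others. So $s^*$ minimizes, over $s\in\mathbb R$, the convex function
\begin{equation}\label{eq:g}
g(s)=r_k\,\ell(-m-s)+r_j\,\ell(-m+s).
\end{equation}
Since
\[
g'(0)=(r_j-r_k)\,\ell'(-m)<0,
\]
we have $g(s)<g(0)$ for small $s>0$, while convexity gives $g(s)\ge g(0)$ for all $s\le0$. Thus $s^*>0$.
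\end{proof}

\subsection{Comparison with Earlier Proofs}

The proof of \citet{Yang2020} moves in the same direction, but it starts from a wrongly ordered minimizer. It therefore needs a perturbed vector, a first-order expansion of the risk, and an inequality between two values of $\ell'$. Centering removes these three steps and the argument by contradiction.

The shortest earlier route known to us adapts the end of the proof of Theorem~2 in \citet{Zou2008}. With $u_t=\langle\bs f^*,\bs w_t\rangle$, it runs as follows.
\begin{enumerate}
\item Derive the first-order conditions $r_t\,\ell'(-u_t)=-M$ for a common constant $M$. These also appear in Theorem~2 of \citet{Yang2020}.
\item Deduce from $r_j>r_k\ge0$ that $M>0$, and hence that $r_k>0$.
\item Divide by the costs to obtain $\ell'(-u_k)<\ell'(-u_j)$.
\item Use the monotonicity of $\ell'$ to return to the scores.
\end{enumerate}
This argument is already short, so the saving over it in length is modest. The simplification is that the system of equations, the sign of the multiplier and the division are all replaced by the single factorization of $g'(0)$. The derivative of $\ell$ is evaluated at one point only, and zero expected costs need no attention.

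\section{Extensions}\label{sec:ext}

We now remove the convexity assumption, and then treat risks that have no minimizer.

\subsection{Nonconvex Losses}

Convexity served only to exclude $s^*<0$. This can also be done by exchanging the two scores, a standard device for unweighted multicategory losses \citep{Zhang2004,ZhangLiu2014}. After centering, the exchange is simply $s\mapsto-s$.

\begin{theorem}\label{th:nonconvex}
The conclusions of Theorem~\ref{th:main} hold for every differentiable $\ell$ with $\ell'(z)<0$ for all $z$.
\end{theorem}

\begin{proof}
As before, $s^*$ minimizes \eqref{eq:g} and $g'(0)<0$, so $s^*\ne0$. Because $\ell$ is strictly decreasing, every $s<0$ satisfies
\[
g(s)-g(-s)=(r_j-r_k)\big[\ell(-m+s)-\ell(-m-s)\big]>0 .
\]
No negative $s$ is therefore a minimizer, and $s^*>0$.
\end{proof}

\begin{remark}
Differentiability cannot be dropped in the same way. Take $K=2$, $w_1=1$, $w_2=-1$, $(r_1,r_2)=(2/5,3/5)$, and the convex, strictly decreasing loss $\ell(z)=\max(-z,-2z)$. Then $R(f)=\max(f/5,-4f/5)$. Its only minimizer is $f=0$, where the two scores tie.
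\end{remark}

\subsection{Existence and Approximate Minimizers}\label{sec:exist}

The hypotheses of Theorem~\ref{th:main} do not guarantee a minimizer. For example, take $\ell(z)=e^{-z}$, zero-one costs and $P_1=1$. Then $R>0$ everywhere, but $R(\lambda\bs w_1)\to0$ as $\lambda\to\infty$. A routine compactness argument shows that the theorems still control such cases. It yields calibration in the sense of \citet{Zhang2004} and \citet{Tewari2007}.

\begin{corollary}\label{cor:cal}
Let $\ell$ be differentiable and bounded below, with $\ell'<0$ everywhere and $\ell(z)\to\infty$ as $z\to-\infty$. (The last condition is automatic if $\ell$ is convex.) Let $A_j$ be the set of vectors $\bs f$ at which class $j$ has a largest score. If $j$ is not a Bayes class, then
\[
\inf_{\bs f\in A_j}R(\bs f)>\inf_{\bs f\in\mathbb R^{K-1}}R(\bs f).
\]
Moreover, $R$ has a minimizer whenever all $r_t$ are positive.
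\end{corollary}

\begin{proof}
By \eqref{eq:gram}, the vertices sum to zero and their Gram matrix has rank $K-1$, so they span $\mathbb R^{K-1}$. The scores $u_t=\langle\bs f,\bs w_t\rangle$ thus sum to zero, and on $A_j$ they satisfy $|u_t|\le(K-1)u_j$. It follows that $u_j\to\infty$ as $\|\bs f\|\to\infty$ within $A_j$. If $r_j>0$, then $R\to\infty$ as well, so the continuous function $R$ attains its minimum over the nonempty closed set $A_j$.

If $j$ is not a Bayes class, then $r_j>0$. By Theorem~\ref{th:nonconvex}, the point just found is not a global minimizer, which gives the strict inequality. If all $r_t$ are positive, then $R$ attains its minimum on each of $A_1,\dots,A_K$, and these sets cover $\mathbb R^{K-1}$.
\end{proof}

In particular, every sequence along which $R$ tends to its infimum eventually predicts only Bayes classes. This applies to the three examples of \citet{Yang2020}, namely the exponential, logit and large-margin unified losses. It also applies to the nonconvex loss $\ell(z)=\log(1+\log(1+e^{-z}))$.

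\section{Conclusion}\label{sec:conc}

Fisher consistency of the angle-based cost-sensitive loss follows from the sign of one derivative. Along an edge direction of the simplex, the conditional risk is, up to a constant, a weighted binary risk for a translate of $\ell$. At the point where the two scores tie, this risk decreases toward the cheaper class. The same parametrization shows that convexity of $\ell$ is not needed for consistency.

\section{Appendix}

For completeness we check \eqref{eq:gram} for the coordinates used by \citet{ZhangLiu2014} and \citet{Yang2020}. Let $\bs 1$ be the all-ones vector and $\bs e_1,\dots,\bs e_{K-1}$ the standard basis of $\mathbb R^{K-1}$. The vertices are
\[
\bs w_1=\frac{\bs 1}{\sqrt{K-1}},\qquad
\bs w_t=-\frac{1+\sqrt K}{(K-1)^{3/2}}\,\bs 1+\sqrt{\frac K{K-1}}\;\bs e_{t-1}\quad(2\le t\le K).
\]
Clearly $\langle\bs w_1,\bs w_1\rangle=1$. For $i,t\ge2$,
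\begin{align*}
\langle\bs w_1,\bs w_t\rangle&=\frac{-(1+\sqrt K)+\sqrt K}{K-1}=-\frac1{K-1},\\
\langle\bs w_i,\bs w_t\rangle&=\frac{(1+\sqrt K)^2-2\sqrt K(1+\sqrt K)}{(K-1)^2}+\frac{K\,\mathbb I(i=t)}{K-1}
=\frac{K\,\mathbb I(i=t)-1}{K-1}.
\end{align*}

\begin{thebibliography}{13}

\bibitem[{\'Avila Pires and Szepesv\'ari(2016)}]{Pires2016}
\'Avila Pires, B. and Szepesv\'ari, C. (2016), ``Multiclass Classification Calibration Functions,'' arXiv:1609.06385.

\bibitem[{\'Avila Pires et~al.(2013)}]{Pires2013}
\'Avila Pires, B., Szepesv\'ari, C., and Ghavamzadeh, M. (2013), ``Cost-Sensitive Multiclass Classification Risk Bounds,'' in \textit{Proceedings of the 30th International Conference on Machine Learning}, PMLR 28(3), 1391--1399.

\bibitem[{Awasthi et~al.(2022)}]{Awasthi2022}
Awasthi, P., Mao, A., Mohri, M., and Zhong, Y. (2022), ``Multi-Class $H$-Consistency Bounds,'' in \textit{Advances in Neural Information Processing Systems}, 35.

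\bibitem[{Bartlett et~al.(2006)}]{Bartlett2006}
Bartlett, P.~L., Jordan, M.~I., and McAuliffe, J.~D. (2006), ``Convexity, Classification, and Risk Bounds,'' \textit{Journal of the American Statistical Association}, 101, 138--156.

\bibitem[{Lee et~al.(2004)}]{Lee2004}
Lee, Y., Lin, Y., and Wahba, G. (2004), ``Multicategory Support Vector Machines: Theory and Application to the Classification of Microarray Data and Satellite Radiance Data,'' \textit{Journal of the American Statistical Association}, 99, 67--81.

\bibitem[{Lin(2004)}]{Lin2004}
Lin, Y. (2004), ``A Note on Margin-Based Loss Functions in Classification,'' \textit{Statistics and Probability Letters}, 68, 73--82.

\bibitem[{Mroueh et~al.(2012)}]{Mroueh2012}
Mroueh, Y., Poggio, T., Rosasco, L., and Slotine, J.-J.~E. (2012), ``Multiclass Learning with Simplex Coding,'' arXiv:1209.1360.

\bibitem[{Scott(2012)}]{Scott2012}
Scott, C. (2012), ``Calibrated Asymmetric Surrogate Losses,'' \textit{Electronic Journal of Statistics}, 6, 958--992.

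\bibitem[{Tewari and Bartlett(2007)}]{Tewari2007}
Tewari, A. and Bartlett, P.~L. (2007), ``On the Consistency of Multiclass Classification Methods,'' \textit{Journal of Machine Learning Research}, 8, 1007--1025.

\bibitem[{Yang et~al.(2020)}]{Yang2020}
Yang, Y., Guo, Y., and Chang, X. (2020), ``Angle-Based Cost-Sensitive Multicategory Classification,'' arXiv:2003.03691.

\bibitem[{Zhang and Liu(2014)}]{ZhangLiu2014}
Zhang, C. and Liu, Y. (2014), ``Multicategory Angle-Based Large-Margin Classification,'' \textit{Biometrika}, 101, 625--640.

\bibitem[{Zhang(2004)}]{Zhang2004}
Zhang, T. (2004), ``Statistical Analysis of Some Multi-Category Large Margin Classification Methods,'' \textit{Journal of Machine Learning Research}, 5, 1225--1251.

\bibitem[{Zou et~al.(2008)}]{Zou2008}
Zou, H., Zhu, J., and Hastie, T. (2008), ``New Multicategory Boosting Algorithms Based on Multicategory Fisher-Consistent Losses,'' \textit{The Annals of Applied Statistics}, 2, 1290--1306.

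\end{thebibliography}
\end{document}
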